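# Federated Convex Learning with $K$ Clients Takes $\sqrt K$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the excess risk of federated convex learning depends on the number of communication rounds. Each of $K$ clients holds $n$ i.i.d. samples from a common distribution, has unlimited computing power, and sends one message of bounded length in each of $R$ rounds. For $G$-Lipschitz convex losses on a high-dimensional ball of radius $B$, we prove that the minimax excess risk is $\Theta\big(GB/\sqrt{n\min\{K,R^2\}}\big)$, with no logarithmic gap. Hence $\Theta(\sqrt K)$ rounds are necessary and sufficient to match centralized learning. In the optimal protocol, each client sends at most one quantized model. The lower bound holds for every protocol, even with messages of length superpolynomial in the dimension. It answers, for i.i.d. data, the question of Arjevani and Shamir on multi-round lower bounds without structural assumptions on the algorithm. We also obtain the minimax rate for strongly convex losses, and the round complexity for smooth losses up to an additive $O(\log\log K)$.

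## I. Introduction and Problem Setup

Let $\mu$ be an unknown distribution on a data space $\mathcal Z$, and let $\ell:\mathcal Z\times\mathbb R^d\to\mathbb R$ be a loss that is convex in its second argument. Models belong to the Euclidean ball $\mathcal W=\{w:\|w\|\le B\}$. The population risk is $\mathcal L(w)=\mathbb E_{Z\sim\mu}[\ell(Z,w)]$, and $w^*$ denotes a minimizer of $\mathcal L$ over $\mathcal W$. Client $k\in[K]$ holds a dataset $S_k\sim\mu^{\otimes n}$, independent of the other datasets.

An *$R$-round protocol* $\mathcal A$ works as follows. In each round, every client sends $b$ bits to a server. A message may be any function of the client's dataset, of all messages sent by anyone in earlier rounds, and of public or private random coins. After round $R$, the server outputs a model $\widehat W\in\mathcal W$ computed from the messages and the coins. Neither local computation nor the server's broadcasts are charged for.

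For a given class of losses, the minimax excess risk is

$$
\mathcal E(n,K,R)=\sup_{(\mathcal Z,\ell)}\ \inf_{\mathcal A}\ \sup_{\mu}\ \mathbb E\big[\mathcal L(\widehat W)-\mathcal L(w^*)\big]. \tag{1}
$$

For $G$-Lipschitz losses, one client alone attains $O(GB/\sqrt n)$, and pooling all the data gives $O(GB/\sqrt{nK})$. This leads to the question:

*How quickly does the minimax excess risk move from the first rate to the second as $R$ grows?*

The trade-off between samples and rounds was put forward by Shamir and Srebro [1]. Arjevani and Shamir [2] proved lower bounds on the number of rounds for adversarially chosen local objectives. Their multi-round bounds apply to algorithms whose iterates obey a span-type condition. They left open the removal of this condition, and the design of optimal algorithms for similar local objectives beyond the quadratic case.

Two features of (1) make lower bounds difficult. First, a message can encode any feature of a dataset, so it is not enough to track spans of gradients. Second, the adversary cannot allocate the data. If the pieces of a hard instance are scattered at random, some clients receive many consecutive pieces.

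### A. Main Contributions

We characterize (1) up to absolute constants for Lipschitz convex losses and for Lipschitz strongly convex losses. In both cases the effective sample size is $n\min\{K,R^2\}$. For smooth losses, we determine the number of rounds needed for a given accuracy, up to constants and an additive $O(\log\log K)$.

The main technical contribution is the lower bound. We hide a path in a tree, and each sample carries one share of a secret sharing of each step of the path. No dataset of $n$ samples determines a step, however lucky the client is. The loss is the distance to the convex hull of the paths that are compatible with the sample. We show that a protocol advances one step per round, and that missing the last step costs $\Omega(GB/(R\sqrt n))$.

The upper bound averages local proximal solutions and applies momentum at the server. The generalization error of one local model controls both the bias and the variance of a round, and this error does not accumulate over the rounds.

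### B. Related Works

For non-smooth losses, the best dimension-free guarantees that we know of are the following. Passing an SGD iterate from client to client gives $O(GB/\sqrt{n\min\{K,R\}})$. Moreau smoothing with accelerated minibatch SGD gives $O(GB/R+GB/\sqrt{nK})$ [3]; see also [2]. These methods need order $\min\{K,\sqrt{nK}\}$ rounds to match centralized learning. We reduce this to $\sqrt K$.

For smooth losses, statistical similarity is exploited in [4]–[7]. Lee et al. [5] obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds for finite sums with condition number $\kappa$. They also prove a nearly matching lower bound for a restricted class of first-order methods. Our result for smooth losses has the corresponding polynomial dependence, and our lower bound applies to all protocols.

Lower bounds for intermittent communication [3], [8], [9] limit the number of local oracle calls per round, which is unlimited in (1). Bounds for general protocols are known for a single round [2], [10], for the total number of bits in estimation problems [11], and for exact linear programming with adversarially split constraints [12]. They do not determine the dependence of (1) on $R$.

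Our proofs use several known ideas. The lower bound builds on pointer chasing [13], including its version with randomly allocated inputs [14], on Shamir's secret sharing [15], and on Feldman's use of many nearly orthogonal vectors inside a convex loss [16]. The upper bound uses the local step of FedProx [17], its stability analysis from [6], [18], and Lan's accelerated stochastic method [19]. Like [20] and [21], which treat federated averaging with Bregman losses, we reduce a multi-round analysis to per-client, per-round generalization errors handled by a leave-one-out expansion.

### C. Notations and Organization

Section II states the results. Section III proves the main theorem, and Section IV proves its two extensions. The lemmas of Section III are proved in the Appendix.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. The symbol $\nabla$ denotes a gradient or a fixed measurable choice of subgradient. The constants $C_0,C_1$ and those hidden in $O,\Omega,\Theta$ are absolute. Logarithms are natural, and losses are assumed measurable and integrable.

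## II. Main Results

### A. Assumptions and Preliminaries

**Assumption 1.** Each $\ell(z,\cdot)$ is convex on $\mathbb R^d$, and its subgradients on $\mathcal W$ have norm at most $G$.

**Assumption 2.** Each $\ell(z,\cdot)$ is $\alpha$-strongly convex on $\mathcal W$.

**Assumption 3.** Each $\ell(z,\cdot)$ has an $H$-Lipschitz gradient on $\mathbb R^d$.

For a sufficiently large $C_0$, our upper bounds hold when a message can carry one quantized vector:

$$
b\ge C_0\,d\log(2nK). \tag{2}
$$

Our lower bounds hold when

$$
d\ge C_0\,n^2R^4\big(R\log(2K)+\log(nb)\big). \tag{3}
$$

Condition (3) depends on $b$ only through $\log b$. For large $d$, both conditions therefore hold for every $b$ between $C_0d\log(2nK)$ and $2^{\sqrt d}$.

For a dataset $S=(Z_1,\dots,Z_n)$, let $\operatorname{gen}(S,w)=\mathcal L(w)-\frac1n\sum_i\ell(Z_i,w)$. Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy $Z_i'$.

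**Lemma 1** (Leave-one-out lemma [18, Lemma 11]). *If a learning rule $\mathcal B$ does not depend on the order of the samples, then for every $i\in[n]$,*

$$
\mathbb E[\operatorname{gen}(S,\mathcal B(S))]=\mathbb E\big[\ell(Z_i',\mathcal B(S))-\ell(Z_i',\mathcal B(S^{(i)}))\big].
$$

We also use the Efron–Stein inequality: for a vector-valued function $Y$,
$$\mathbb E\|Y(S)-\mathbb EY(S)\|^2\le\tfrac12\sum_i\mathbb E\|Y(S)-Y(S^{(i)})\|^2 .$$

### B. Minimax Excess Risk for Lipschitz Losses

**Theorem 1.** *For the losses satisfying Assumption 1 and all $n,K,R\ge1$,*

$$
\frac18\cdot\frac{GB}{\sqrt{n\min\{K,R^2\}}}\ \le\ \mathcal E(n,K,R)\ \le\ 16\cdot\frac{GB}{\sqrt{n\min\{K,R^2\}}},
$$

*where the upper bound holds under (2) and the lower bound under (3).*

*Proof:* See Section III. ∎

The exponent of $R$ comes from a simple balance. If the clients regularize with strength $\lambda$, the server faces a $\lambda$-smooth problem and solves it to accuracy $\lambda B^2/R^2$. Each local model overfits by about $G^2/(\lambda n)$. The best $\lambda$ gives $GB/(R\sqrt n)$. The lower bound shows that longer messages, repeated use of the datasets and additional clients cannot improve on this.

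**Corollary 1.** *Under (2) and (3), $R\ge\sqrt K$ implies $\mathcal E\le16\,GB/\sqrt{nK}$. Conversely, $\mathcal E\le c\,GB/\sqrt{nK}$ implies $R\ge\sqrt K/(8c)$.*

*Proof:* The first claim is the upper bound of Theorem 1. The second follows from $\mathcal E\ge GB/(8R\sqrt n)$. ∎

### C. Effect of Strong Convexity and Smoothness

Strong convexity changes the rate but leaves the effective sample size unchanged.

**Theorem 2.** *Let $B=G/(2\alpha)$ and assume (2) and (3). For the losses satisfying Assumptions 1 and 2,*

$$
\mathcal E(n,K,R)=\Theta\!\left(\frac{G^2}{\alpha\,n\min\{K,R^2\}}\right).
$$

Smoothness can reduce the number of rounds.

**Theorem 3.** *Consider the losses satisfying Assumptions 1 and 3. For a sufficiently large $C_1$, let $C_1GB/\sqrt{nK}\le\varepsilon\le GB/\sqrt n$ and*

$$
R_\varepsilon=\min\left\{\frac{GB}{\varepsilon\sqrt n},\ B\sqrt{\frac{H}{n\varepsilon}}\right\}.
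$$

*(i) Under (3), $\mathcal E(n,K,R)\le\varepsilon$ implies $R+1\ge R_\varepsilon/8$.*

*(ii) Under (2), $\mathcal E(n,K,R)\le\varepsilon$ whenever $R\ge C_1\big(R_\varepsilon+\log\log(16K)\big)$.*

We do not know whether the additive $\log\log$ term is necessary. Also, the lower bounds are worst-case over losses, and the data points in our construction are tables much longer than a message. Datasets must be hard to transmit in any such bound, since otherwise the clients could upload them. Losses with additional structure, such as generalized linear ones, may need fewer rounds.

## III. Proof of Theorem 1

### A. Upper Bound

**Rounding.** For $\Delta>0$, let $\mathrm{Rnd}(y)$ round each coordinate of $y$ at random to one of the two nearest multiples of $\Delta/\sqrt d$, so that $\mathbb E\,\mathrm{Rnd}(y)=y$. Then $\|\mathrm{Rnd}(y)-y\|\le\Delta$.

If $\|y\|\le B$, then $(\sqrt d/\Delta)\mathrm{Rnd}(y)$ is an integer vector of $\ell_1$-norm at most $d(B/\Delta+1)$. There are at most $(2e(B/\Delta+2))^d$ such vectors. In every use below, the ratio of the radius to $\Delta$ is $O(nK)$, so (2) suffices.

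**Local step.** For later use, we allow a general convex loss $f$, with population risk $F$. For $x\in\mathbb R^d$, define

$$
J_{S,x}(y)=\frac1n\sum_{i=1}^nf(Z_i,y)+\frac\lambda2\|y-x\|^2,\qquad Y_S(x)=\arg\min_{y\in\mathcal W}J_{S,x}(y).
$$

Let $\Phi(x)=\mathbb E_S\min_{\mathcal W}J_{S,x}$. Let $g(x)=\mathbb E_S[\operatorname{gen}(S,Y_S(x))]$, computed with the loss $f$.

**Lemma 2.** *The function $\Phi$ is convex and $\lambda$-smooth, $\nabla\Phi(x)=\lambda(x-\mathbb EY_S(x))$, and $\Phi\le F$ on $\mathcal W$. Moreover, for any fixed vector $c$ and for $Z\sim\mu$ independent of $S$,*

$$
\mathbb EF(Y_S(x))\le\Phi(x)-\frac{\|\nabla\Phi(x)\|^2}{2\lambda}+g(x), \tag{4}
$$

$$
\lambda\,\mathbb E\|Y_S(x)-\mathbb EY_S(x)\|^2\ \le\ g(x)\ \le\ \frac{2}{\lambda n}\,\mathbb E\|\nabla f(Z,Y_S(x))-c\|^2. \tag{5}
$$

**The protocol $\mathrm{Acc}(f,x_0,\lambda,T,\Delta)$.** Set $u_0=v_0=x_0$. In round $t=1,\dots,T$:

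1. The server announces $x_t=\frac{t-1}{t+1}v_{t-1}+\frac2{t+1}u_{t-1}$.
2. Each of $T$ clients that have not been used before sends $\mathrm{Rnd}(Y_{S_k}(x_t))$.
3. The server lets $v_t$ be the average of these messages and sets $u_t=u_{t-1}+\frac t2(v_t-x_t)$.

The output $\widehat W$ is the projection of $v_T$ onto $\mathcal W$. The protocol uses $T$ rounds and $T^2$ clients.

The output is within $\Delta$ of the average of the unrounded models of round $T$. With $S$ a fresh dataset, convexity of $\mathcal L$ therefore gives

$$
\mathbb E\mathcal L(\widehat W)\le\mathbb E\mathcal L(Y_S(x_T))+G\Delta. \tag{6}
$$

**Lemma 3.** *Let $A_t=t(t+1)/(4\lambda)$ and $D^2\ge\mathbb E\|x_0-w^*\|^2$. The loss $f$ and the point $x_0$ may depend on the data of clients used before the protocol starts. For every $t\in[T]$,*

$$
A_t\,\mathbb E\big[F(Y_S(x_t))-F(w^*)\big]\le\frac{D^2}2+2\max_{j\in[T]}A_j\,\mathbb Eg(x_j)+\lambda\Delta^2A_T .
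$$

Take $f=\ell$. By (5) with $c=0$, we have $g\le2G^2/(\lambda n)$. Choose $\lambda=GT/(D\sqrt n)$ and $\Delta=D/(T\sqrt n)$. Lemma 3 and (6) give

$$
\mathbb E\mathcal L(\widehat W)-\mathcal L(w^*)\le\frac{2\lambda D^2}{T^2}+\frac{4G^2}{\lambda n}+\lambda\Delta^2+G\Delta\le\frac{8GD}{T\sqrt n}. \tag{7}
$$

The upper bound follows with $x_0=0$, $D=B$ and $T=\min\{R,\lfloor\sqrt K\rfloor\}\ge\frac12\min\{R,\sqrt K\}$.

### B. Lower Bound

All our lower bounds on rounds come from one statement about finding a common point of random convex sets.

**Proposition 1.** *Assume (3) and let $\rho>0$. There are a finite set $\mathcal Z$ and nonempty compact convex sets $\mathcal C_z\subseteq\{w:\|w\|\le\rho\}$, $z\in\mathcal Z$, with the following property. For every $R$-round protocol with output $\widehat W\in\mathbb R^d$, there is a distribution $\mu$ such that some fixed point lies in $\mathcal C_Z$ almost surely, and yet*

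$$
\mathbb E\operatorname{dist}(\widehat W,\mathcal C_Z)\ge\frac{\rho}{4(R+1)\sqrt n},
$$

*where $Z\sim\mu$ is independent of $\widehat W$.*

We first finish the proof of Theorem 1. With $\rho=B$ and $\ell(z,w)=G\operatorname{dist}(w,\mathcal C_z)$, the minimal risk is zero. Hence $\mathcal E\ge GB/(8R\sqrt n)$.

For the other term, take $\ell(z,w)=Gzw_1$ with $z\in\{\pm1\}$ and $\mathbb EZ=\pm\beta$, where $\beta=1/(3\sqrt{nK})$. The two laws of all $nK$ samples have Kullback–Leibler divergence at most $3nK\beta^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The excess risk averaged over the two signs is then at least $G\beta B/2=GB/(6\sqrt{nK})$. The larger of the two bounds gives the theorem.

We now prove Proposition 1.

**The tree.** Let $N=R+1$ and $m=4n$. Choose a prime $q\in[q_0,2q_0]$, where $q_0=2^{12}nN^4b(K+1)^{2R}$, and view $[m]$ as a subset of $\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $n$.

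The set of *nodes* is $\mathcal V=\bigcup_{j=0}^{N-1}\mathcal P^j$. A *path* is a sequence $p=(p_1,\dots,p_N)\in\mathcal P^N$. It visits the nodes $p_{<j}=(p_1,\dots,p_{j-1})$ for $j\in[N]$.

**The data.** A data point is a pair $z=(i,\tau)$, with an index $i\in[m]$ and a table $\tau:\mathcal V\to\mathbb F_q$. A path $p$ *fits* $z$ if

$$
\tau(p_{<j})=p_j(i)\quad\text{for all }j\in[N].
$$

Every $z$ is fitted by some path, for instance by one made of constant polynomials. Under the distribution $\mu_p$, the index $i$ is uniform, the $N$ entries $\tau(p_{<j})$ equal $p_j(i)$, and all other entries are independent and uniform.

**The convex sets.** Let $\gamma=1/(128N)$. Choose unit vectors $e(v,a)\in\mathbb R^{d_0}$, for $(v,a)\in\mathcal V\times\mathbb F_q$, whose pairwise inner products are at most $\gamma$ in absolute value.

At most $q^{(n+1)N}$ vectors are needed. By Hoeffding's inequality and a union bound, normalized random sign vectors work with positive probability when $d_0=\lceil4\gamma^{-2}(n+1)N\log q\rceil$. Condition (3) ensures that $Nmd_0\le d$.

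Split the first $Nmd_0$ coordinates of $w$ into blocks $w_{j,i}\in\mathbb R^{d_0}$, for $(j,i)\in[N]\times[m]$. With $h=\rho/\sqrt{Nm}$, encode the path $p$ by the vector $w^p$ whose blocks are

$$
w^p_{j,i}=h\,e\big(p_{<j},p_j(i)\big)
$$

and whose other coordinates are zero. Then $\|w^p\|=\rho$. Define

$$
\mathcal C_z=\operatorname{conv}\{w^p:\ p\text{ fits }z\}.
$$

Under $\mu_p$, the point $w^p$ belongs to $\mathcal C_Z$ almost surely.

We measure the overlap of a model $w$ with the path $p$ by

$$
\omega_{j,i}(w)=\frac1h\big\langle w_{j,i},e(p_{<j},p_j(i))\big\rangle,\qquad\bar\omega_j(w)=\frac1m\sum_{i=1}^m\omega_{j,i}(w).
$$

The next lemma says that a good model must overlap with the last step.

**Lemma 4.** *For every path $p$ and every $w\in\mathbb R^d$,*

$$
\mathbb E_{Z\sim\mu_p}\operatorname{dist}(w,\mathcal C_Z)\ge\frac{\rho}{N\sqrt m}\Big(\frac{47}{64}-\bar\omega_N(w)\Big).
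$$

**The last step stays hidden.** Let $P$ be a uniform path, and draw the datasets from $\mu_P$. Condition on all coins and on the indices $i_{k,1},\dots,i_{k,n}$ of each client $k$. These are independent of $P$. The protocol is now deterministic, and the $n$ tables of client $k$ form one map $X_k:\mathcal V\to\mathbb F_q^n$. For $c\in\mathcal P$, write $c[k]=(c(i_{k,1}),\dots,c(i_{k,n}))$.

We compare experiments in which the path is planted only up to a certain depth. For $s\in\{0,\dots,N\}^K$, define $\mathbb P_s$ as follows. The path $P$ is uniform. Given $P$, we set $X_k(P_{<j})=P_j[k]$ for $j\le s_k$. All other entries of all clients are independent and uniform on $\mathbb F_q^n$.

The true experiment is $\mathbb P_{(N,\dots,N)}$. Let $\Pi_r$ denote all messages of the first $r$ rounds.

**Lemma 5.** *The laws of $(P,\Pi_R)$ under $\mathbb P_{(N,\dots,N)}$ and $\mathbb P_{(R,\dots,R)}$ are within $1/(32\sqrt N)$ in total variation.*

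Projecting onto the ball of radius $\rho$ does not increase the distance to any $\mathcal C_z$, so we may assume $\|\widehat W\|\le\rho$. By Cauchy–Schwarz,

$$
|\bar\omega_N(\widehat W)|\le\frac1{mh}\sum_{i=1}^m\|\widehat W_{N,i}\|\le\sqrt N. \tag{8}
$$

Under $\mathbb P_{(R,\dots,R)}$, the polynomial $P_N$ is independent of $(P_{<N},\widehat W)$, and each $P_N(i)$ is uniform on $\mathbb F_q$. For every node $v$,

$$
\Big\|\frac1q\sum_{a\in\mathbb F_q}e(v,a)\Big\|^2\le\frac1q+\gamma\le\frac1{64N}.
$$

Together with the second inequality in (8), this gives $\mathbb E\,\bar\omega_N(\widehat W)\le1/8$ in that experiment. In the true experiment, Lemma 5 and (8) then give $\mathbb E\,\bar\omega_N(\widehat W)\le1/8+1/16$.

This bound holds for all coins and indices, so it holds unconditionally. Lemma 4 yields

$$
\mathbb E\operatorname{dist}(\widehat W,\mathcal C_Z)\ge\frac{35}{64}\cdot\frac{\rho}{2N\sqrt n}\ge\frac{\rho}{4N\sqrt n}.
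$$

The left side is an average over $P$, so some $\mu_p$ satisfies the bound. This proves Proposition 1 and Theorem 1. ∎

## IV. Proofs of Theorems 2 and 3

### A. Strongly Convex Losses

**Lower bound.** Apply Proposition 1 with $\rho=G/(8\alpha N\sqrt n)\le B$, where $N=R+1$, and let

$$
\ell(z,w)=\frac G2\operatorname{dist}(w,\mathcal C_z)+\frac\alpha2\|w\|^2 .
$$

This loss satisfies Assumptions 1 and 2, and $\mathcal L(w^*)\le\alpha\rho^2/2$. The excess risk is therefore at least

$$
\frac{G\rho}{8N\sqrt n}-\frac{\alpha\rho^2}2=\frac{G^2}{128\,\alpha nN^2}.
$$

Next take $\ell(z,w)=\frac G2zw_1+\frac\alpha2\|w\|^2$ with $\mathbb EZ=\pm\beta$, as in Section III-B. The two minimizers are $G\beta/\alpha$ apart, and the excess risk equals $\frac\alpha2\|w-w^*\|^2$. The two laws of the data are within $1/2$ in total variation. This gives the lower bound $\Omega(G^2/(\alpha nK))$.

**Upper bound.** In the first round, one client sends its empirical risk minimizer, rounded with $\Delta=G/(\alpha n)$, and the server projects it onto $\mathcal W$. The proof of (5) applies with the strong convexity $\alpha$ in place of $\lambda$. The expected excess risk is thus at most $\varepsilon_0=3G^2/(\alpha n)$.

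Suppose the current model has expected excess risk at most $\varepsilon_j=4^{-j}\varepsilon_0$. Its mean squared distance to $w^*$ is then at most $D^2=2\varepsilon_j/\alpha$. Run $\mathrm{Acc}$ from this model with $T=27\cdot2^j$ and new clients. By (7), the expected excess risk drops to at most $\varepsilon_j/4$.

After $J$ such stages, we have used at most $27\cdot2^J$ rounds and $(27\cdot2^J)^2$ clients. Take the largest $J\ge0$ with $27\cdot2^J\le\min\{R,\sqrt K\}$, or stop after the first round if there is none. This gives the claimed rate. ∎

### B. Smooth Losses

**Lower bound.** Let $\chi(t)=Ht^2/2$ for $0\le t\le G/H$, and $\chi(t)=Gt-G^2/(2H)$ for larger $t$. Apply Proposition 1 with $\rho=B$ and set $\ell(z,w)=\chi(\operatorname{dist}(w,\mathcal C_z))$. This is a Moreau envelope of $G\operatorname{dist}(\cdot,\mathcal C_z)$, so it satisfies Assumptions 1 and 3.

The function $\chi$ is convex and increasing, and $\chi(t)\ge\frac12\min\{Gt,Ht^2\}$. By Jensen's inequality,

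$$
\mathcal E\ge\min\Big\{\frac{GB}{8(R+1)\sqrt n},\ \frac{HB^2}{32(R+1)^2n}\Big\},
$$

which proves (i).

**Upper bound.** Let $r_1=GB/(\varepsilon\sqrt n)$ and $r_2=B\sqrt{H/(n\varepsilon)}$. The range of $\varepsilon$ gives $r_1\ge1$ and $K\ge C_1^2r_1^2$. If $r_1\le r_2$, use (7) with $D=B$ and $T=\lceil8r_1\rceil$. Assume now that $r_2<r_1$.

We describe a stage that turns a model $\tilde w\in\mathcal W$ of expected excess risk at most $\varepsilon'$ into one of expected excess risk at most $\varepsilon''$, for a given $\varepsilon''\le\varepsilon'$. It uses the gradient correction of [4], [5].

First, $K'$ new clients send the gradients of their empirical risks at $\tilde w$, rounded with precision $G/\sqrt n$. Write the average as $c=\nabla\mathcal L(\tilde w)+\xi$. Then $\mathbb E\|\xi\|^2\le2G^2/(nK')$. Next, run $\mathrm{Acc}$ from $x_0=0$ with

$$
f(z,w)=\ell(z,w)-\langle\nabla\ell(z,\tilde w)-c,\,w\rangle,\qquad\text{so that}\qquad F=\mathcal L+\langle\xi,\cdot\rangle .
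$$

For $w\in\mathcal W$, smoothness, convexity and the optimality of $w^*$ give

$$
\mathbb E\|\nabla\ell(Z,w)-\nabla\ell(Z,w^*)\|^2\le2H\big(\mathcal L(w)-\mathcal L(w^*)\big).
$$

Let $E_t=\mathbb E\mathcal L(Y_S(x_t))-\mathcal L(w^*)\ge0$. Since $\nabla f(z,w)-c=\nabla\ell(z,w)-\nabla\ell(z,\tilde w)$, inequality (5) gives

$$
\mathbb Eg(x_t)\le\frac{8H}{\lambda n}(E_t+\varepsilon').
$$

Choose $\lambda=160H\varepsilon'/(n\varepsilon'')$, so that $\theta:=16H/(\lambda n)=\varepsilon''/(10\varepsilon')\le\frac12$. By Lemma 3, the quantity $M=\max_tA_tE_t$ satisfies

$$
M\le\frac{B^2}2+\theta M+A_T\big(\theta\varepsilon'+\lambda\Delta^2+2B\,\mathbb E\|\xi\|\big).
$$

Solving for $M$ and using (6), the output has expected excess risk at most

$$
\frac{4\lambda B^2}{T^2}+2\theta\varepsilon'+2\lambda\Delta^2+4B\,\mathbb E\|\xi\|+G\Delta .
$$

Each of the five terms is at most $\varepsilon''/5$ when

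$$
T=\Big\lceil\sqrt{20\lambda B^2/\varepsilon''}\Big\rceil,\qquad K'=\Big\lceil\frac{800\,G^2B^2}{n(\varepsilon'')^2}\Big\rceil,\qquad\Delta=\min\Big\{\frac BT,\frac{\varepsilon''}{5G}\Big\}.
$$

It remains to schedule the stages. Let $\beta_0=1$ and $\beta_{i+1}=2\beta_i^{3/2}$, and let $J$ be the first index with $\beta_J\ge8r_1$. Then $\beta_i\ge2^i$ and $J=O(\log\log(16r_1))$.

By (7) with $T=1$, one round gives expected excess risk at most $8r_1\varepsilon\le\beta_J\varepsilon$. For $i=J-1,\dots,0$, run a stage with $(\varepsilon',\varepsilon'')=(\beta_{i+1}\varepsilon,\beta_i\varepsilon)$. That stage has

$$
T\le1+80\,r_2\,\beta_i^{-1/4},\qquad K'\le1+800\,r_1^2\,\beta_i^{-2}.
$$

In total we use $O(J+r_2)$ rounds and $O(J+r_2^2+r_1^2)=O(r_1^2)$ clients. For $C_1$ large enough, this proves (ii). ∎

## Appendix: Deferred Proofs

### A. Proof of Lemma 2

For fixed $S$, the map $x\mapsto\min_{\mathcal W}J_{S,x}$ is a Moreau envelope. It is convex and $\lambda$-smooth, with gradient $\lambda(x-Y_S(x))$. These properties pass to the expectation. Choosing $y=x$ shows that $\Phi\le F$ on $\mathcal W$.

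Write $Y=Y_S(x)$. By definition,

$$
\Phi(x)=\mathbb EF(Y)-g(x)+\frac\lambda2\mathbb E\|Y-x\|^2,
$$

and Jensen's inequality gives (4).

For (5), fix $i$, let $Y'=Y_{S^{(i)}}(x)$, and define

$$
\Gamma=f(Z_i,Y')-f(Z_i,Y)+f(Z_i',Y)-f(Z_i',Y').
$$

Lemma 1 and the symmetry between $Z_i$ and $Z_i'$ give $\mathbb E\Gamma=2g(x)$. Both local objectives are $\lambda$-strongly convex, so

$$
\frac\Gamma n=\big[J_{S,x}(Y')-J_{S,x}(Y)\big]+\big[J_{S^{(i)},x}(Y)-J_{S^{(i)},x}(Y')\big]\ge\lambda\|Y-Y'\|^2. \tag{9}
$$

The Efron–Stein inequality now gives the first part of (5).

Let $\zeta=\nabla f(Z_i,Y')-\nabla f(Z_i',Y)$. Convexity gives $\Gamma\le\|\zeta\|\,\|Y-Y'\|$. Combined with (9), this yields $\Gamma\le\|\zeta\|^2/(\lambda n)$. Each of the pairs $(Z_i,Y')$ and $(Z_i',Y)$ has the law of $(Z,Y)$, so $\mathbb E\|\zeta\|^2\le4\,\mathbb E\|\nabla f(Z,Y)-c\|^2$. This proves the second part. ∎

### B. Proof of Lemma 3

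Let $\mathbb E_t$ denote expectation given everything before round $t$. Put $\nabla_t=\nabla\Phi(x_t)$ and $\hat\nabla_t=\lambda(x_t-v_t)$. The $T$ clients of round $t$ are new and the rounding is unbiased. Hence $\mathbb E_t\hat\nabla_t=\nabla_t$, and by (5),

$$
\sigma_t^2:=\mathbb E\|\hat\nabla_t-\nabla_t\|^2\le\frac{\lambda\,\mathbb Eg(x_t)+\lambda^2\Delta^2}{T}. \tag{10}
$$

Let $a_t=t/(2\lambda)=A_t-A_{t-1}$. Then $a_t^2\le A_t/\lambda$, and the updates read

$$
A_tx_t=A_{t-1}v_{t-1}+a_tu_{t-1},\qquad v_t=x_t-\hat\nabla_t/\lambda,\qquad u_t=u_{t-1}-a_t\hat\nabla_t .
$$

Define $U_t=\Phi(x_t)-\|\nabla_t\|^2/(2\lambda)-F(w^*)$. We have

$$
\mathbb E[\Phi(v_t)-F(w^*)]\overset{(a)}{\le}\mathbb EU_t+\frac{\sigma_t^2}{2\lambda},
$$

$$
A_t\big(\Phi(x_t)-F(w^*)\big)\overset{(b)}{\le}A_{t-1}\big(\Phi(v_{t-1})-F(w^*)\big)+a_t\langle\nabla_t,u_{t-1}-w^*\rangle,
$$

$$
\tfrac12\mathbb E\|u_t-w^*\|^2\overset{(c)}{\le}\mathbb E\Big[\tfrac12\|u_{t-1}-w^*\|^2-a_t\langle\nabla_t,u_{t-1}-w^*\rangle\Big]+\frac{A_t}{2\lambda}\big(\mathbb E\|\nabla_t\|^2+\sigma_t^2\big),
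$$

where

- $(a)$ uses the $\lambda$-smoothness of $\Phi$;
- $(b)$ uses the tangent inequality at $x_t$, evaluated at $v_{t-1}$ and $w^*$, and $\Phi(w^*)\le F(w^*)$;
- $(c)$ expands the square and uses $a_t^2\le A_t/\lambda$.

Let $\Psi_t=\mathbb E[A_tU_t+\frac12\|u_t-w^*\|^2]$, so that $\Psi_0\le D^2/2$ because $A_0=0$. Adding $(b)$ and $(c)$, and using $(a)$ at time $t-1$, we get

$$
\Psi_t\le\Psi_{t-1}+\frac{A_{t-1}\sigma_{t-1}^2+A_t\sigma_t^2}{2\lambda}.
$$

Summing and applying (10),

$$
A_t\,\mathbb EU_t\le\frac{D^2}2+\frac1\lambda\sum_{j\le t}A_j\sigma_j^2\le\frac{D^2}2+\max_{j\in[T]}A_j\,\mathbb Eg(x_j)+\lambda\Delta^2A_T .
$$

Finally, (4) gives $\mathbb E[F(Y_S(x_t))-F(w^*)]\le\mathbb EU_t+\mathbb Eg(x_t)$, which completes the proof. ∎

### C. Proof of Lemma 4

For $i\in[m]$, define the linear functional

$$
\Lambda_i(w)=\sum_{j=1}^N\omega_{j,i}(w)-\sum_{j=1}^{N-1}\bar\omega_j(w).
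$$

Each layer $j<N$ contributes $(1-1/m)/h^2$ to its squared norm, and layer $N$ contributes $1/h^2$. Hence $\|\Lambda_i\|\le\sqrt N/h=N\sqrt m/\rho$.

Let $z=(i,\tau)$ be fitted by $p$. We claim that $\Lambda_i\ge47/64$ on $\mathcal C_z$. It suffices to check the points $w^{p'}$ for paths $p'$ that fit $z$.

If $p'=p$, then $\Lambda_i(w^{p'})=1$. Otherwise, let $l$ be the first index with $p'_l\ne p_l$. Both paths fit $z$, so $p'_l(i)=\tau(p_{<l})=p_l(i)$. The overlaps of $w^{p'}$ are as follows.

- For $j<l$, we have $\omega_{j,i}=\bar\omega_j=1$.
- For $j=l$, we have $\omega_{l,i}=1$. Distinct polynomials of degree at most $n$ agree in at most $n=m/4$ points, so $\bar\omega_l\le\frac14+\gamma$.
- For $j>l$, the nodes $p'_{<j}$ and $p_{<j}$ differ, so $|\omega_{j,i}|\le\gamma$ and $|\bar\omega_j|\le\gamma$.

Therefore $\Lambda_i(w^{p'})\ge1-\frac14-2N\gamma=\frac{47}{64}$, as claimed. It follows that

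$$
\operatorname{dist}(w,\mathcal C_z)\ge\frac{\rho}{N\sqrt m}\Big(\frac{47}{64}-\Lambda_i(w)\Big).
$$

Under $\mu_p$ the index $i$ is uniform, and $\frac1m\sum_i\Lambda_i=\bar\omega_N$. Averaging over $z$ completes the proof. ∎

### D. Proof of Lemma 5

Let $\eta=N\sqrt{Rb/q}$. We first treat a single client.

**Lemma 6.** *Fix a client $k$ and an integer $0\le r<R$. Let $\psi$ be a function of $(P_{\le r},X_k)$ that takes at most $2^{Rb}$ values for each value of $P_{\le r}$. The laws of $(P,\psi)$ under any two planting depths of client $k$ in $\{r+1,\dots,N\}$ are within $\eta$ in total variation.*

*Proof:* By the triangle inequality, it suffices to prove the bound $\sqrt{Rb/q}$ for consecutive depths $l$ and $l+1$, where $r+1\le l\le N-1$.

Condition on $P_{<l}$, which includes $P_{\le r}$, and on the vector $P_l[k]$. At depth $l$, the law of $X_k$ given $P$ depends only on these two quantities. Call this law $\nu$.

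Let $n'\le n$ be the number of distinct indices held by client $k$. By polynomial interpolation, $P_l$ is conditionally uniform on a set $\mathcal S\subseteq\mathcal P$ of size $q^{n+1-n'}$. Independently, $P_{l+1}[k]$ is uniform on a subspace $\mathcal Y\subseteq\mathbb F_q^n$ of size $q^{n'}$.

For $c\in\mathcal S$, let $V_c$ be the entry of $X_k$ at the node $(P_{<l},c)$. Under $\nu$, these entries are independent and uniform on $\mathbb F_q^n$. At depth $l+1$, the law of $X_k$ given $P$ is $\nu$ conditioned on $V_{P_l}=P_{l+1}[k]$.

The Kullback–Leibler divergence between the two conditional laws of $\psi$, averaged over the rest of $P$, is therefore

$$
\frac1{q^{n+1}}\sum_{c\in\mathcal S}\sum_{y\in\mathcal Y}\mathrm{KL}\big(\nu_{\psi\mid V_c=y}\,\big\|\,\nu_\psi\big)\overset{(a)}{\le}\frac1q\sum_{c\in\mathcal S}I_\nu(\psi;V_c)\overset{(b)}{\le}\frac1q\,I_\nu\big(\psi;(V_c)_{c\in\mathcal S}\big)\overset{(c)}{\le}\frac{Rb}q,
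$$

where

- $(a)$ extends the inner sum to all $y\in\mathbb F_q^n$, which only adds nonnegative terms;
- $(b)$ uses the independence of the $V_c$;
- $(c)$ bounds the mutual information by the entropy of $\psi$.

Pinsker's and Jensen's inequalities finish the proof. ∎

We now proceed by induction on the rounds. Let $\delta_r$ be the largest total variation distance between the laws of $(P,\Pi_r)$ under $\mathbb P_s$ and $\mathbb P_{s'}$, over all $s,s'\in\{r,\dots,N\}^K$. Clearly $\delta_0=0$. We show that for $r<R$,

$$
\delta_{r+1}\le(K+1)\delta_r+2K\eta. \tag{11}
$$

*Step 1: factorization.* The event $\{\Pi_r=\pi\}$ has the form $\bigcap_k\{X_k\in\mathcal X_k(\pi)\}$. Here $\mathcal X_k(\pi)$ is the set of inputs on which client $k$ sends its messages in $\pi$ when shown the earlier messages in $\pi$.

The inputs are independent given $P$, so they remain independent given $(P,\Pi_r)$. The messages of round $r+1$ are thus conditionally independent. The conditional law of client $k$'s message is a kernel $Q_k^{s_k}(\cdot\mid P,\Pi_r)$ that depends on $s$ only through $s_k$. Where $\mathcal X_k(\pi)$ has probability zero given $P$, we fix this kernel arbitrarily.

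Take $s,s'\in\{r+1,\dots,N\}^K$ and define

$$
t_k(P,\Pi_r)=\mathrm{TV}\big(Q_k^{s_k}(\cdot\mid P,\Pi_r),\ Q_k^{s'_k}(\cdot\mid P,\Pi_r)\big)\in[0,1].
$$

The laws of $(P,\Pi_{r+1})$ under $\mathbb P_s$ and $\mathbb P_{s'}$ are within $\delta_r+\sum_k\mathbb E_s[t_k]$ in total variation.

*Step 2: isolating one client.* Fix $k$. Let $o$ and $o'$ be the depth vectors whose $k$-th entries are $s_k$ and $s'_k$ and whose other entries all equal $r$. By the definition of $\delta_r$,

$$
\mathbb E_s[t_k]\le\mathbb E_o[t_k]+\delta_r .
$$

Let $\psi$ consist of $\Pi_r$ and the message of client $k$ in round $r+1$. Under both $\mathbb P_o$ and $\mathbb P_{o'}$, the inputs of the other clients can be generated in the same way from $P_{\le r}$ and independent randomness.

Fix that randomness. Then $\psi$ is a function of $(P_{\le r},X_k)$. For each $P_{\le r}$, it is determined by the $r+1\le R$ messages of client $k$, so it takes at most $2^{Rb}$ values. Lemma 6 applies. After averaging over the fixed randomness, the laws of $(P,\psi)$ under $\mathbb P_o$ and $\mathbb P_{o'}$ are within $\eta$.

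Let $\varphi$ and $\varphi'$ be the laws of $(P,\Pi_r)$ under $\mathbb P_o$ and $\mathbb P_{o'}$. They are marginals of the two laws just compared, so

$$
\mathbb E_o[t_k]=\mathrm{TV}\big(\varphi\otimes Q_k^{s_k},\varphi\otimes Q_k^{s'_k}\big)\le\mathrm{TV}\big(\varphi\otimes Q_k^{s_k},\varphi'\otimes Q_k^{s'_k}\big)+\mathrm{TV}(\varphi',\varphi)\le2\eta .
$$

Summing over $k$ proves (11).

*Step 3: conclusion.* Inequality (11) says that $\delta_{r+1}+2\eta\le(K+1)(\delta_r+2\eta)$. Hence

$$
\delta_R\le2N(K+1)^R\sqrt{Rb/q}\le\frac1{32\sqrt N},
$$

where the last step uses $q\ge2^{12}N^4b(K+1)^{2R}$. ∎
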